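# When Feedback Cancels Excitation in Bearing-Based Target Entrapping With Affine Maneuvers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the followers in a bearing-based entrapping formation can undo, through their own feedback, the excitation that the leaders create for them. The closed loop is that of Su et al., which combines scalar distance estimators with a stress matrix-based signum controller. The answer is yes. Take any planar network that satisfies the usual stress assumption and has no two parallel edges. There is a maneuver in which every desired bearing is persistently exciting and every desired relative velocity keeps turning, and yet, for all large signum gains, an open set of initial states converges without collisions to a wrong formation.

The maneuvers that resist this effect are then characterized in every dimension. All collision-free solutions converge, for a bounded maneuver and for every maneuver whose velocities differ from it integrably, if and only if an explicit area integral of each desired relative velocity diverges. Under a uniform version of this condition, small persistent velocity errors cause proportionally small formation errors along every collision-free solution, whatever its initial state.

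## 1 Introduction

An agent that measures bearings and velocities learns a distance only while the corresponding bearing turns. Estimation-based methods for enclosing a target therefore depend on excitation. This applies to the projection estimator of [2] and to the scalar estimator of [3], for which an implementation without bearing rates was recently given in [4]. In a formation, the designer chooses the desired motion, whereas the estimators are driven by the actual motion. The actual motion depends in turn on the estimation errors.

Two kinds of conditions on the desired motion are in use. The first asks that the desired bearings be persistently exciting. It suffices for the controller of [5], whose agents know their desired trajectories, and it also underlies the recent design in [6]. The second comes from estimation-based entrapping. Following the rotating and scaling formations of [7], the work [1] joins the estimator of [3] to the stress matrices of [8], so that followers can track an affine maneuver unknown to them. It asks that the direction of each desired relative velocity keep turning. Both conditions are proposed as sufficient ones, and we know of no necessary and sufficient condition for the estimation-based loop.

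Adaptive control suggests two possible outcomes. Richness of the reference may pass to the closed loop [9], or a wrong estimate may produce exactly the motion that hides its error [10]. This paper determines when each occurs. The contributions are the following.

**i)** On every planar network with a suitable stress matrix and no two parallel edges, there is a maneuver that meets both conditions above and fails from an open set of initial states, for all large signum gains (Theorem 3). In particular, [1, Theorem 2] needs a different hypothesis.

**ii)** For bounded maneuvers in any dimension, an explicit condition is shown to be necessary and sufficient for convergence of all collision-free solutions, when maneuvers are considered up to integrable changes of velocity (Theorem 1). For a fixed periodic maneuver and solutions with positive clearance, an exact criterion is given without this identification (Proposition 1).

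**iii)** A uniform version of the condition yields a margin against persistent errors in the velocity measurements, which are exact in [1]. The margin is the same for all collision-free solutions (Theorem 2).

The main tool is a bound on the path length of the formation error that needs no excitation. It combines the quadratic Lyapunov function of [1] with an idea from online line chasing [11, 12], where the distance from the true point serves as a potential that pays for movement.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $\operatorname{col}$ stacks vectors. The area of the parallelogram spanned by $a$ and $b$ is $\|a\wedge b\|$, so $\|w\wedge b\|=\|(I-ww^{\mathrm T})b\|$ for a unit vector $w$. The matrix $J$ is the planar rotation by $\pi/2$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on time, the initial state, or the measurement errors.

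## 2 Problem Formulation

Consider a target $p_0(t)\in\mathbb R^d$, $d\ge2$, with bounded velocity and acceleration. The agents form nonempty sets $\mathcal V_l$ of leaders and $\mathcal V_f$ of followers. They are the vertices of an undirected graph with neighbor sets $\mathcal N_i$ and nonzero weights $l_{ij}=l_{ji}$. The stress matrix $L$ has zero row sums, entries $-l_{ij}$ on edges, and zeros elsewhere off the diagonal. Its follower block is $L_{ff}$. Let $r=\operatorname{col}(r_i)$ be a configuration of distinct points with centroid $\bar r$. The following is assumed throughout.

**Assumption 1.** $(L\otimes I_d)r=0$, and $L_{ff}$ is positive definite.

**Definition 1 (Maneuver).** A *maneuver* is a $C^2$ function $A:[0,\infty)\to\mathbb R^{d\times d}$ with $A,\dot A,\ddot A$ bounded. Its entrapping formation is
$$p_i^*(t)=p_0(t)+A(t)(r_i-\bar r),\qquad v_i^*=\dot p_i^*. \tag{1}$$
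It is *nondegenerate* if $A^{-1}$ exists and is bounded. Two maneuvers are *equivalent* if $\int_0^\infty\|\dot A-\dot A'\|\,dt<\infty$.

Equivalent maneuvers execute the same velocity plan up to an integrable error, possibly from different initial shapes.

The leaders follow (1). Each follower obeys $\dot p_i=v_i$, $\dot v_i=u_i+\Delta_i$, where $\Delta_i(t)$ is bounded and measurable. Put $\delta_i=p_i-p_i^*$, which vanishes for leaders, and $\delta=\operatorname{col}(\delta_i)_{i\in\mathcal V_f}$.

For an ordered pair $e=(i,j)$, write $p_e=p_j-p_i$, and similarly $v_e,r_e,\delta_e,p_e^*,v_e^*$. Let
$$\rho_e=\|p_e\|,\qquad \varphi_e=p_e/\rho_e,\qquad \omega_e=\|\dot\varphi_e\|.$$
We call $e$ a *sensing edge* if $i\in\mathcal V_f$ and $j\in\mathcal N_i$. On such an edge, follower $i$ measures $\varphi_e$, $\omega_e$ and $\hat v_e=v_e+\nu_e$. The error $\nu=\operatorname{col}(\nu_e)$ is measurable and locally bounded. The follower runs
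$$\dot{\hat\rho}_e=\varphi_e^{\mathrm T}\hat v_e-k_1\big(\hat\rho_e\omega_e-\|\varphi_e\wedge\hat v_e\|\big), \tag{2}$$
$$u_i=\sum_{j\in\mathcal N_i}l_{ij}(k_p\hat\rho_{ij}\varphi_{ij}+k_v\hat v_{ij})+k_\Delta\operatorname{sgn}\Big[\sum_{j\in\mathcal N_i}l_{ij}(\hat\rho_{ij}\varphi_{ij}+\hat v_{ij})\Big]. \tag{3}$$
For $d=2$ and $\nu=0$, this is the method of [1]. The gains are always assumed to satisfy
$$k_1,k_p>0,\qquad k_vL_{ff}>I,\qquad k_\Delta\ge\mu+\sup_t\|\Delta_f-\dot v_f^*\|_\infty \tag{4}$$
for some $\mu>0$, where the subscript $f$ denotes stacking over the followers.

Solutions are understood in the Filippov sense, with $\operatorname{sgn}(0)=[-1,1]$ in each component. A solution is *collision-free* if it is defined on $[0,\infty)$ with $\rho_e>0$ on all sensing edges. The estimation errors are $\tilde\rho_e=\hat\rho_e-\rho_e$.

The two conditions discussed in Section 1 ask for $T,\epsilon>0$ such that, for all $t$,
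$$\int_t^{t+T}\Big\|\frac{d}{d\tau}\frac{p_e^*}{\|p_e^*\|}\Big\|d\tau>\epsilon\quad\text{on every sensing edge}, \tag{5}$$
$$\int_t^{t+T}\Big\|\frac{d}{d\tau}\frac{v_e^*}{\|v_e^*\|}\Big\|d\tau>\epsilon\quad\text{on every edge}. \tag{6}$$

**Problem 1.** Decide whether the feedback (3) can cancel the excitation provided by (5) and (6), and characterize the maneuvers whose excitation cannot be cancelled.

## 3 Main Methods

### 3.1 An excitation index for the leaders' trajectories

For a bounded continuous $v:[0,\infty)\to\mathbb R^d$, put $S(t)=\int_0^t\|v\|$ and
$$Z(T)=\iint_{\substack{0\le t,t'\le T\\ |S(t)-S(t')|\le1}}\|v(t)\wedge v(t')\|\,dt\,dt'. \tag{7}$$
This adds up the areas spanned by pairs of velocities that lie within unit arc length of each other. Let $Z_e$ be the index of $v_e^*=\dot Ar_e$. Two conditions will be used.

*Condition A:* $Z_e(\infty)=\infty$ on every sensing edge.

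*Condition B:* There are $T,\mu_0>0$ such that $\int_t^{t+T}\|w\wedge v_e^*\|\,d\tau\ge\mu_0$ for every $t$, every sensing edge $e$ and every constant unit vector $w$.

**Lemma 1.**

1. Every locally absolutely continuous unit vector $w(t)$ satisfies
$$Z(T)\le\int_0^T\|\dot w\|\,dt+4\int_0^T\|w\wedge v\|\,dt. \tag{8}$$
2. If $Z(\infty)<\infty$, there is a smooth unit vector $w(t)$, with $\dot w$ and $\ddot w$ bounded, such that $\int_0^\infty\|\dot w\|\le1/4$ and $\int_0^\infty\|w\wedge v\|<\infty$.

Consequently, Condition A depends only on the equivalence class of the maneuver.

*Proof.* For unit vectors, $\sqrt2\,\|a\wedge b\|$ is the Frobenius norm of $aa^{\mathrm T}-bb^{\mathrm T}$, so it obeys the triangle inequality. With primes denoting values at $t'$, this gives
$$\|v\wedge v'\|\le\|v'\|\,\|w\wedge v\|+\|v\|\,\|w'\wedge v'\|+\|v\|\,\|v'\|\,\Big|\int_t^{t'}\|\dot w\|\Big|.$$
Integrate over the region in (7). Each of the first two terms contributes at most $2\int_0^T\|w\wedge v\|$. For fixed $\tau$, the pairs $(S,S')$ with $|S-S'|\le1$ on opposite sides of $S(\tau)$ fill an area of at most $1$. Hence the third term contributes at most $\int_0^T\|\dot w\|$.

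For the second claim, a constant $w$ works if $S(\infty)<\infty$. Otherwise, divide $[0,\infty)$ into consecutive intervals $I_k$ on each of which $S$ increases by $1/2$. Their durations are at least $\tau_0=1/(2\sup\|v\|)$. Draw $t_k\in I_k$ independently with density $2\|v\|$, and put $w_k=\pm v(t_k)/\|v(t_k)\|$. The expectation of
$$\sum_k\Big(\int_{I_k}\|w_k\wedge v\|\,dt+\|w_k\wedge w_{k+1}\|\Big)$$
is at most $2Z(\infty)$, so some choice makes this sum finite.

Choose the signs so that the angles $\vartheta_k$ between $w_k$ and $w_{k+1}$ are at most $\pi/2$. Then $\sum\vartheta_k<\infty$. After replacing finitely many initial $w_k$ by a later one, we have $\sum\vartheta_k\le1/4$. Let $w$ move along the great circle from $w_k$ to $w_{k+1}$ during the first $\tau_0$ time units of $I_k$, with a fixed smooth monotone profile that is constant near its endpoints. Then
$$\int_{I_k}\|w\wedge v\|\le\int_{I_k}\|w_k\wedge v\|+\vartheta_k/2,$$
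which proves the claim.

By the two claims, $Z(\infty)<\infty$ exactly when some $w$ keeps the right side of (8) bounded. An integrable change of $v$ preserves this property. ∎

**Remark 1.** Conditions (5) and (6) each test one choice of $w$ in (8), namely the desired bearing and the direction of the desired velocity. Condition A requires divergence for all choices.

### 3.2 Motion of the distance estimates

Since $\dot\rho_e=\varphi_e^{\mathrm T}v_e$ and $\rho_e\omega_e=\|\varphi_e\wedge v_e\|$, the estimator (2) gives
$$\dot{\tilde\rho}_e=-k_1\omega_e\tilde\rho_e+\zeta_e,\qquad|\zeta_e|\le(1+k_1)\|\nu_e\|. \tag{9}$$
Let $H=L_{ff}\otimes I_d$. The estimation errors make the controller aim at the offset
$$g=H^{-1}\operatorname{col}\Big(\sum_{j\in\mathcal N_i}l_{ij}\tilde\rho_{ij}\varphi_{ij}\Big)_{i\in\mathcal V_f}.$$
By (9),
$$\|\dot g\|+\sum_e\Big\|\frac d{dt}(\tilde\rho_e\varphi_e)\Big\|\le C\Big(\sum_e\omega_e|\tilde\rho_e|+\|\nu\|\Big). \tag{10}$$
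With exact measurements, the offset can therefore move only while some estimation error shrinks.

### 3.3 A dissipation inequality for the controller

Put $x=\delta-g$, $y=\dot\delta$, $s=x+y$ and $\tilde\nu=\operatorname{col}(\sum_jl_{ij}\nu_{ij})$. By Assumption 1, the closed loop is
$$\begin{aligned}\dot x&=y-\dot g,\\ \dot y&\in-k_pHx-k_vHy+k_v\tilde\nu-k_\Delta\operatorname{sgn}(Hs-\tilde\nu)+\Delta_f-\dot v_f^*.\end{aligned} \tag{11}$$

**Lemma 2.** There is a continuous, positive definite and radially unbounded function $W(x,y,\tilde\rho)$ with
$$c(\|\delta\|+\|\tilde\rho\|)\le W\le C(\|x\|+\|y\|+\|\tilde\rho\|) \tag{12}$$
such that, almost everywhere along every solution,
$$\dot W\le-\mathcal D+C\|\nu\|,\qquad \mathcal D:=\|x\|+\|y\|+\sum_e\omega_e|\tilde\rho_e|. \tag{13}$$
If $\nu$ is integrable and the solution is collision-free, then $\mathcal D$ is integrable, $x,y\to0$, and $\delta$, $\tilde\rho_e$ and $\tilde\rho_e\varphi_e$ converge.

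*Proof.* As in [1], let
$$2V=s^{\mathrm T}Hs+x^{\mathrm T}\big((k_p+k_v)H^2-H\big)x,$$
which is positive definite in $(x,y)$ by (4). The terms of (11) that are linear in $(x,y)$ contribute $-k_px^{\mathrm T}H^2x-y^{\mathrm T}(k_vH^2-H)y$ to $\dot V$. Every $\varsigma\in\operatorname{sgn}(Hs-\tilde\nu)$ satisfies $(Hs)^{\mathrm T}\varsigma\ge\|Hs\|_1-2\|\tilde\nu\|_1$. Therefore
$$\dot V\le-c(V+\|s\|)+C\sqrt{1+V}\,(\|\dot g\|+\|\nu\|).$$
Since $V\ge c\|s\|\sqrt V$, we have $V+\|s\|\ge c\|s\|\sqrt{1+V}$. Together with $\dot x=-x+s-\dot g$ and (9), this yields
$$\begin{aligned}\tfrac d{dt}\|x\|&\le-\|x\|+\|s\|+\|\dot g\|,\\ \tfrac d{dt}\sqrt{1+V}&\le-c\|s\|+C(\|\dot g\|+\|\nu\|),\\ \tfrac d{dt}|\tilde\rho_e|&\le-k_1\omega_e|\tilde\rho_e|+C\|\nu\|.\end{aligned}$$
Take
$$W=2\|x\|+C_1\big(\sqrt{1+V}-1\big)+C_2\sum_e|\tilde\rho_e|,$$
choosing first $C_1$ and then $C_2$ large. Then (13) follows from (10) and $\|y\|\le\|x\|+\|s\|$. The bounds (12) follow from $\|g\|\le C\|\tilde\rho\|$ and $\sqrt{1+V}-1\le\sqrt V$.

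If $\nu$ is integrable, (13) shows that $W$ converges and $\mathcal D$ is integrable. By (9) and (10), the functions $\delta$, $x$, $\tilde\rho_e$ and $\tilde\rho_e\varphi_e$ have integrable derivatives, so they converge. Hence $V$ converges. Its limit is zero because $\|x\|+\|y\|$ is integrable. ∎

## 4 Stability Analysis

The exact condition is given first.

**Theorem 1.** For a maneuver $A$, the following are equivalent.

- (a) Condition A holds.
- (b) For every maneuver equivalent to $A$, all gains satisfying (4) for that maneuver, and every integrable $\nu$, all collision-free solutions satisfy $(\delta,\dot\delta,\tilde\rho)\to0$.

If (a) holds and $\nu=0$, then along each collision-free solution
$$|\tilde\rho_e(t)|\le C|\tilde\rho_e(0)|\exp\Big(-\frac{c\,Z_e(t)}{1+W(0)}\Big). \tag{14}$$
If (a) fails, then for any $k_1,k_p,k_v$ as in (4) there is a nondegenerate maneuver equivalent to $A$ which, for $\nu=0$ and all large $k_\Delta$, has a collision-free solution with $\lim\delta\ne0$.

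*Proof.* Assume (a). By Lemma 1, it suffices to treat $A$ itself. Since $\|\varphi_e\wedge v_e^*\|\le\rho_e\omega_e+2\|y\|$, inequality (8) with $w=\varphi_e$ gives
$$Z_e(t)\le\big(1+4\sup\rho_e\big)\int_0^t\omega_e+8\int_0^\infty\|y\|. \tag{15}$$
Let $\bar W=W(0)+C\int_0^\infty\|\nu\|$. Lemma 2 gives $\sup\rho_e\le C(1+\bar W)$ and $\int_0^\infty\|y\|\le\bar W$. Thus $\int_0^\infty\omega_e=\infty$. As $\tilde\rho_e$ converges and $\omega_e|\tilde\rho_e|$ is integrable, $\tilde\rho_e\to0$. Then $g\to0$, and (b) follows from Lemma 2. For $\nu=0$, substituting (15) into $\tilde\rho_e(t)=\tilde\rho_e(0)\exp(-k_1\int_0^t\omega_e)$ gives (14).

Now suppose $Z_e(\infty)<\infty$ for some $e=(i,j)$, and take $w$ from Lemma 1. We first construct the errors and then a maneuver that produces them. Put
$$\tilde\rho_e(t)=\exp\Big(-k_1\int_0^t\|\dot w\|\Big),$$
and let all other estimation errors vanish. Define $g$ with $w$ in place of $\varphi_e$, and let $\delta$ solve $\dot\delta=-\delta+g$. Since $\dot g$ is continuous, bounded and integrable, $\delta$ is $C^2$ with $\delta,\dot\delta,\ddot\delta$ bounded and $\dot\delta$ integrable. Moreover, $\lim\delta=\lim g\ne0$.

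Let $z=Ar_e$, and let $U$ be orthogonal with $Ur_e=\|r_e\|w(0)$. For $R>0$, set
$$\phi=(R+w^{\mathrm T}z)w-Rw(0)-z-\delta_e,\qquad A'=A+\frac{R}{\|r_e\|}U+\frac{\phi\,r_e^{\mathrm T}}{\|r_e\|^2}.$$
Then $A'$ is a maneuver. It is equivalent to $A$ because
$$\dot\phi=(R+w^{\mathrm T}z)\dot w+(\dot w^{\mathrm T}z)w-(I-ww^{\mathrm T})\dot z-\dot\delta_e$$
is integrable.

Since $\|\phi\|\le R/4+C$ with $C$ independent of $R$, the least singular value of $A'$ is at least $3R/(4\|r_e\|)-C$. For large $R$, the maneuver $A'$ is therefore nondegenerate, and the agents stay uniformly separated when displaced from its formation by $\delta$.

By construction, $p_e=A'r_e+\delta_e=(R+w^{\mathrm T}z)w$. Hence $\varphi_e=w$ for large $R$, and (9) holds. Finally $s\equiv0$, so (11) holds once $k_\Delta$ exceeds the supremum of the remaining terms, all of which are bounded. ∎

**Remark 2.** In the solution just constructed, the data on edge $e$ would also be produced by the relative position $p_e+w$ with the integrable velocity error $-\dot w$. No estimator that uses only these data, whatever its memory, can recover the distance in both cases.

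Velocity errors that persist are considered next.

**Theorem 2.** Under Condition B, there are $\nu^*,C>0$ such that every collision-free solution with $\bar\nu:=\limsup_{t\to\infty}\int_t^{t+T}\|\nu\|<\nu^*$ satisfies
$$\limsup_{t\to\infty}\big(\|\delta\|+\|\tilde\rho\|\big)\le C\bar\nu.$$
If $\nu=0$ and $0<\varepsilon<1$, then $W(t)\le\varepsilon$ for all $t\ge C(1+W(0)+\log(1/\varepsilon))$.

*Proof.* On $I=[kT,(k+1)T]$, put
$$W_k=W(kT),\quad N_k=\int_I\|\nu\|,\quad F=\int_I(\mathcal D+\|\nu\|),\quad m=\max_{e,\,t\in I}|\tilde\rho_e(t)|.$$
By (13), $W_{k+1}\le W(t)+CN_k$ for $t\in I$. Averaging over $I$ and using (12) gives $W_{k+1}\le C(F+m)$. We claim that
$$F\ge c\min(1,W_{k+1}). \tag{16}$$

This is immediate if $m\le2(1+k_1)F$. Otherwise $W_{k+1}\le Cm$. By (9), each $\tilde\rho_e$ varies by at most $(1+k_1)F$ on $I$. An edge attaining $m$ thus has $|\tilde\rho_e|\ge m/2$ throughout $I$, and $\Theta:=\int_I\omega_e\le2F/m$.

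We also have $\|\delta\|\le Cm$ on $I$. Indeed, $\|g\|\le Cm$, some point of $I$ has $\|x\|\le F/T$, and $\delta$ varies by at most $F$. Condition B with $w=\varphi_e(kT)$ now gives
$$\mu_0\le\int_I\big(\rho_e\omega_e+2\|y\|+\Theta\|v_e^*\|\big)\le CF\,\frac{1+m}{m},$$
which proves (16).

Integrating (13) and using (16), we obtain fixed constants $c_0,C_0>0$ with
$$W_{k+1}+c_0\min(1,W_{k+1})\le W_k+C_0N_k.$$
Take $\nu^*=c_0/(2C_0)$, so that eventually $C_0N_k\le c_0/2$. From then on, $W_{k+1}\ge1$ implies $W_{k+1}\le W_k-c_0/2$. Hence $W_k$ decreases at least linearly until it is below $1$, and it stays below $1$. Afterwards,
$$(1+c_0)W_{k+1}\le W_k+C_0N_k.$$
Both conclusions follow from this recursion, (12), and the bound $W(t)\le W_k+CN_k$ on $I$. ∎

We now show that cancellation can occur under (5) and (6), from an open set of initial states, with exact measurements and leaders exactly on their trajectories.

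**Assumption 2.** $d=2$, and there are two sensing edges $e_b=(i_b,j_b)$, $b=1,2$, ending at leaders, such that $(L_{ff}^{-1})_{i_1i_2}\ne0$ and each $r_{e_b}$ is parallel to $r_e$ for no sensing edge $e\neq e_b$.

**Remark 3.** Assumption 2 holds for every planar network without parallel edges. Let $\Gamma=L_{ff}^{-1}$. By Assumption 1, each follower $k$ satisfies $r_k=\sum\Gamma_{ki}l_{ij}r_j$ and $\sum\Gamma_{ki}l_{ij}=1$, where the sums run over sensing edges $(i,j)$ ending at leaders. Choose any such edge as $e_1$. Since $r_{i_1}\ne r_{j_1}$, some term with $j\ne j_1$ has $\Gamma_{i_1i}\ne0$, and it provides $e_2$.

The assumption also holds for the seven-agent example of [1], with the edges $(4,1)$ and $(5,1)$. There $L_{ff}$ is positive definite and irreducible with nonpositive off-diagonal entries, so $\Gamma$ is entrywise positive.

**Theorem 3.** Let Assumption 2 hold, let $\nu=0$, and fix any $k_1,k_p,k_v$ as in (4). There are a smooth nondegenerate maneuver satisfying (5) and (6), a constant $\delta^\circ\ne0$, and a nonempty open set of initial errors $(\delta,\dot\delta,\tilde\rho)$ with the following property. Whenever (4) holds with $\mu=1$, every solution starting in this set exists for all time, keeps all agents uniformly separated, and satisfies $\delta\to\delta^\circ$ exponentially.

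*Proof.* We arrange that two wrong distance estimates place the followers where the two corresponding bearings are constant. Small positive parameters $a,\gamma_2,h,q_0$ will be chosen in this order.

*Step 1: the maneuver.* For each pair $e$ of distinct agents, write
$$r_e=m_{e1}\,r_{e_1}/\varrho_1+m_{e2}\,r_{e_2}/\varrho_2.$$
Choose $\varrho_1,\varrho_2>0$ so that $m_{e1}+m_{e2}\ne0$ for all pairs. Call the sensing edges other than $e_1,e_2$ *ordinary*. They have $m_{e1}m_{e2}\neq0$ by Assumption 2. Put
$$G_{kb}=\Gamma_{i_ki_b}l_{e_b},\qquad\epsilon_1=-\frac a{G_{21}},\qquad\epsilon_2=\frac a{G_{12}},\qquad K_b=1+\frac{G_{bb}\epsilon_b}{\varrho_b},\qquad\gamma_1=K_1.$$
Let $w_1=(1,0)^{\mathrm T}$, $w_2=(\cos h,\sin h)^{\mathrm T}$ and $\bar w_b=Jw_b$. Define $\delta^\circ$ and matrices $A_0,B$ by
$$\delta_i^\circ=\sum_b\Gamma_{ii_b}l_{e_b}\epsilon_bw_b,\qquad A_0r_{e_b}=\varrho_bw_b+\delta^\circ_{i_b},\qquad Br_{e_b}=h\gamma_b\varrho_bw_b.$$
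The coefficient of $w_2$ in $\delta^\circ_{i_1}$ is $a$, so $\delta^\circ\neq0$. With $\Omega=\pi/(2k_1h\sin h)$ and $q(t)=q_0e^{-t}$, set
$$A^\circ=A_0+\sin(\Omega t)B,\qquad A=A^\circ-q\cos(\Omega t)JB. \tag{17}$$
Let $p_e^\circ=A^\circ r_e+\delta_e^\circ$. On the two special edges this vector has constant bearing:
$$p^\circ_{e_b}=\rho_b^\circ w_b,\qquad\rho_b^\circ=\varrho_b(1+h\gamma_b\sin\Omega t).$$

For any pair $e$, each of $A^\circ r_e$ and $p_e^\circ$ has the form
$$z=\sum_b(P_b+h\gamma_bm_{eb}\sin\Omega t)\,w_b,$$
where $P_b=m_{eb}+O(a)$ is independent of $h$ and $\gamma_2$. Fix $a$ so small that:

- $K_b>1/2$, and $P_1+P_2\neq0$ in all cases;
- $P_2\ne0$ in both cases on ordinary edges;
- the matrix of $A_0$ in the bases $(r_{e_b})$ and $(w_b)$, which is independent of $h$, is invertible.

Then $\|z\|=|P_1+P_2|+O(h)$. With $\chi=\frac\pi2|\cos\Omega t|$, which has mean one, direct computation gives
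$$k_1\frac{\|z\wedge\dot z\|}{\|z\|^2}=\chi\,\beta\,(1+O(h)),\qquad\beta=\frac{|P_1\gamma_2m_{e2}-P_2\gamma_1m_{e1}|}{(P_1+P_2)^2}. \tag{18}$$
On ordinary edges, $\beta$ has a positive limit as $\gamma_2\to0$. It is also positive for $A^\circ r_{e_1}$, where $P_2=a$, and for $A^\circ r_{e_2}$, where $P_1=-a$. Hence, for $\gamma_2,h,q_0$ successively small, $A$ is nondegenerate and satisfies (5), and all $p_e^\circ$ are bounded away from zero.

Furthermore,
$$\dot Ar_e=\Omega\cos(\Omega t)\,Br_e+q\,(\cos\Omega t+\Omega\sin\Omega t)\,JBr_e$$
never vanishes, and it points in opposite directions at consecutive zeros of $\cos\Omega t$. This proves (6).

*Step 2: a matrix with one slow mode.* With $a_b=a/\varrho_b$, let
$$M=\begin{bmatrix}-K_1&-a_1&0&-a_1\\a_2&-K_2&-a_2&0\\-\gamma_1&0&0&0\\0&\gamma_2&0&0\end{bmatrix}$$
act on vectors $\xi=(\theta_1,\theta_2,X_1,X_2)^{\mathrm T}$. Since $\gamma_1=K_1$, its characteristic polynomial is
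$$(\lambda+K_1)\big[\lambda^3+K_2\lambda^2+a_1a_2(\lambda+\gamma_2)\big].$$
At $\gamma_2=0$, zero is a simple root and the other roots have negative real parts. For small $\gamma_2>0$, the zero root moves to $-\alpha$, where $\alpha=\gamma_2+O(\gamma_2^2)>0$. Fix $\gamma_2$ so that $\alpha<1/8$, the other roots have real parts below $-4\alpha$, and $\beta>4\alpha$ on ordinary edges.

An eigenvector $\xi^*$ for $-\alpha$ satisfies
$$X_1=\gamma_1\theta_1/\alpha,\qquad X_2=-\gamma_2\theta_2/\alpha,\qquad(K_2-\alpha)\theta_2=a_2(1-\gamma_1/\alpha)\theta_1.$$
It can therefore be chosen in the open sector $\Sigma=\{\theta_1>0>\theta_2\}$.

Write vectors as $\eta=\kappa\xi^*+\eta'$, with $\eta'$ in the complementary invariant subspace. Give that subspace an inner product with $\langle\eta',M\eta'\rangle_*\le-3\alpha|\eta'|_*^2$. Fix $\varepsilon>0$ so that the cone
$$\mathcal K=\{\kappa>0,\ |\eta'|_*\le\varepsilon\kappa\}$$
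lies in $\Sigma$. Nothing in this step depends on $h$.

*Step 3: the dynamics near the wrong formation.* Let $D=\delta-\delta^\circ$, and define $\xi$ by
$$\theta_b=-\bar w_b^{\mathrm T}D_{i_b}/\varrho_b,\qquad X_b=(\tilde\rho_{e_b}/\epsilon_b-1)\sin h.$$
Put
$$N=\|D\|+\|\xi\|,\qquad Q=q+(s^{\mathrm T}Hs)^{1/2}+\sum_{e\text{ ordinary}}|\tilde\rho_e|.$$
Constants in $O_h(\cdot)$ may depend on $h$, and those in $O(\cdot)$ may not. Neither kind depends on $q_0$, $k_\Delta$ or $\Delta_f$. Write $E$ for any term that is $O_h(N^2+Q)$. We work in the region $N+Q\le\varepsilon_h$, with $\varepsilon_h$ small. All agents are uniformly separated there.

Let $\psi_b=\varrho_b\theta_b/\rho_b^\circ=(1+O(h))\theta_b$. From $p_{e_b}=\rho_b^\circ w_b-D_{i_b}+O_h(q)$ we get $\varphi_{e_b}=w_b+\psi_b\bar w_b+E$. Substitution into the identity $\dot\delta=s-\delta+g$ gives
$$\dot D_i=-D_i+\sum_b\Gamma_{ii_b}l_{e_b}\epsilon_b\Big(\frac{X_b}{\sin h}w_b+\psi_b\bar w_b\Big)+E. \tag{19}$$
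Now $\bar w_1^{\mathrm T}w_2=-\bar w_2^{\mathrm T}w_1=\sin h$ and $\bar w_1^{\mathrm T}\bar w_2=\cos h$. Hence
$$\begin{aligned}\dot\theta_1&=-K_1\theta_1-a_1(\theta_2+X_2)+O(h)\|\xi\|+E,\\ \dot\theta_2&=-K_2\theta_2+a_2(\theta_1-X_1)+O(h)\|\xi\|+E.\end{aligned}$$

Expanding $\|p_{e_b}\wedge\dot p_{e_b}\|/\rho_{e_b}^2$ gives $\omega_{e_b}=|\dot\psi_b|+E$, where
$$\dot\psi_b=\frac{\varrho_b}{\rho_b^\circ}\dot\theta_b-\frac{\varrho_b\dot\rho_b^\circ}{(\rho_b^\circ)^2}\theta_b.$$
By (9) and the choice of $\Omega$,
$$\dot X_b=-k_1|\dot\psi_b|\sin h+E=-\chi\gamma_b|\theta_b|+O(h)\|\xi\|+E.$$
Let $M_1$ be $M$ with its first two rows replaced by zeros. For $\xi\in\Sigma$, these equations read
$$\dot\xi=\big(M+(\chi-1)M_1\big)\xi+O(h)\|\xi\|+E.$$
Put $\Psi(t)=\int_0^t(\chi-1)=O(h^2)$ and $\eta=(I-\Psi M_1)\xi$. The first two entries of $\eta$ and $\xi$ agree. For $\eta\in\Sigma$, we obtain
$$\dot\eta=M\eta+O(h)\|\eta\|+E. \tag{20}$$

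Next we bound $Q$. The quantities $x$, $y$ and $\omega_{e_b}$ are $O_h(N+Q)$, and so is $\dot g$ by (10). For small $\varepsilon_h$, equation (11) with $\mu=1$ thus gives
$$\tfrac12\tfrac d{dt}s^{\mathrm T}Hs\le-\tfrac12\|Hs\|_1\le-s^{\mathrm T}Hs.$$
On ordinary edges, (18) gives $k_1\omega_e\ge3\alpha\chi-\alpha$ when $h$ and $\varepsilon_h$ are small. Together with (9) and $\Psi=O(h^2)$, this shows that
$$Q(t)\le2Q(0)e^{-2\alpha t} \tag{21}$$
for as long as the solution stays in the region.

*Step 4: invariance.* Decrease $\varepsilon_h$ so that $N^2+Q\le\varepsilon_h\kappa$ implies $\|E\|\le h\kappa$ in (19) and (20). Consider an initial time interval on which
$$\eta\in\mathcal K,\qquad N+Q\le\varepsilon_h,\qquad N^2+Q\le\varepsilon_h\kappa. \tag{22}$$
On this interval, (20) yields
$$\dot\kappa=(-\alpha+O(h))\kappa,\qquad\tfrac d{dt}|\eta'|_*\le-3\alpha|\eta'|_*+O(h)\kappa.$$
Fix $h$ small enough that these relations preserve $|\eta'|_*\le\varepsilon\kappa/2$ and imply
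$$\kappa(0)e^{-5\alpha t/4}\le\kappa(t)\le\kappa(0)e^{-3\alpha t/4}. \tag{23}$$

For small $\kappa_0>0$, take $q_0=\kappa_0^2$. There is an initial state with $\xi=\kappa_0\xi^*$, $\|D\|=O_h(\kappa_0)$, $s=0$ and no errors on ordinary edges. This includes the case $i_1=i_2$, because $\bar w_1$ and $\bar w_2$ are independent. All states in some open neighborhood of it satisfy
$$\kappa_0/2<\kappa<2\kappa_0,\qquad|\eta'|_*<\varepsilon\kappa/2,\qquad\|D\|=O_h(\kappa_0),\qquad Q<2\kappa_0^2.$$

Start from any such state. While (22) holds, (19) gives $\frac d{dt}\|D\|\le-\|D\|+O_h(\kappa)$. By (21) and (23),
$$N=O_h\big(\kappa_0e^{-3\alpha t/4}\big),\qquad N^2+Q=O_h\big(\kappa_0^2e^{-3\alpha t/2}\big)=O_h(\kappa_0)\,\kappa.$$
For small $\kappa_0$, all three conditions in (22) therefore hold strictly at time zero and at the end of any interval on which they hold. They hold forever, so the solution is global and $D\to0$ exponentially. ∎

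The maneuver (17) is thin and oscillates quickly. These features make the estimates tractable, and they are not claimed to be necessary. Its decaying term serves only to secure (6). The same proof with $q\equiv0$ gives an open set of failures for the periodic maneuver $A^\circ$, which satisfies (5).

For periodic maneuvers and solutions with positive clearance, this mechanism is the only cause of failure. Call a constant $\delta^\circ\ne0$ a *lock* if:

- $p_e^*(t)+\delta_e^\circ$ never vanishes on a sensing edge;
- for each follower $i$, the block $(H\delta^\circ)_i$ is a linear combination of those bearings of $p_{ij}^*(t)+\delta_{ij}^\circ$, $j\in\mathcal N_i$, that are constant in time.

**Proposition 1.** Let $A$ be periodic and $\nu=0$. Along every collision-free solution with $\inf_{e,t}\rho_e>0$, the error $\delta$ tends to zero or to a lock. All such solutions achieve the formation if and only if there is no lock.

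*Proof.* By Lemma 2, the limits $\delta^\circ=\lim\delta$ and $f_e=\lim\tilde\rho_e\varphi_e$ exist, and $(H\delta^\circ)_i=\sum_jl_{ij}f_{ij}$. Let $T$ be a period, evaluate $\tilde\rho_e\varphi_e\wedge p_e=0$ at $t+kT$, and let $k\to\infty$. This gives $f_e\wedge(p_e^*(t)+\delta_e^\circ)=0$. The second factor has norm at least $\inf\rho_e$, so its bearing is constant whenever $f_e\ne0$. Thus $\delta^\circ$ is zero or a lock.

Conversely, given a lock, let $l_{ij}\tilde\rho_{ij}$ be the coefficients in its definition, with zero errors on the remaining edges. Then $g\equiv\delta^\circ$, and $\delta\equiv\delta^\circ$ solves (9) and (11). ∎

Finally, the hypothesis of no collisions can be removed when the initial errors are small.

**Proposition 2.** Suppose that $c_*=\inf_{t,\,i\ne j}\|p_i^*-p_j^*\|>0$. There is $c>0$ such that, if $W(0)+\int_0^\infty\|\nu\|\le c\,c_*$, every solution exists for all time and keeps all distances at least $c_*/2$.

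*Proof.* On the interval of existence, (12) and (13) give $\|\delta\|\le C(W(0)+\int_0^\infty\|\nu\|)\le c_*/4$ for small $c$. Since $W$ is radially unbounded, all errors remain bounded as well. The solution therefore extends to all times. ∎

## 5 Examples

The first two examples use a consequence of Lemma 1. If $Z_e(\infty)<\infty$, then $w$ and $(I-ww^{\mathrm T})p_e^*$ have integrable derivatives, so $p_e^*(t)$ approaches a fixed straight line.

### 5.1 Circling with arbitrary deformation

Let $d=2$ and let $A$ be nondegenerate. Suppose the desired position of one agent winds around the target through an unbounded angle. The angle between the images of two nonparallel vectors under $A(t)$ never crosses a multiple of $\pi$. Hence every $p_e^*$ winds through an unbounded angle while staying away from zero, and it cannot approach a line. Condition A holds, however slowly the formation circles and however it deforms within these bounds.

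### 5.2 Periodic maneuvers

A periodic curve that approaches a line lies on it. For periodic $A$, Conditions A and B are therefore both equivalent to the requirement that no $p_e^*$ move on a straight line. By comparison, for nonvanishing $p_e^*$, condition (5) excludes only lines through the origin. In Theorem 3, the feedback shifts two of these lines onto the origin.

The passage to equivalent maneuvers cannot be dropped from the necessity part of Theorem 1. Suppose that $A$ is periodic and nondegenerate, that (5) holds, and that all $v_e^*$ are parallel to one fixed unit vector $w$. Then Condition A fails. Any constant bearing in a lock would be $\pm w$, so all $\delta_i^\circ$ would be parallel to $w$. The corresponding desired bearing would then be constant too, contrary to (5). By Proposition 1, all solutions with positive clearance achieve this particular formation when $\nu=0$.

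### 5.3 Maneuvers that come to rest

Let $d=2$ and $\dot A=(1+t)^{-\sigma}(\cos t,\sin t)^{\mathrm T}b^{\mathrm T}$, where $\sigma>0$ and $b^{\mathrm T}r_e\ne0$ on all edges. Then $A$ converges, and (6) holds for every $\sigma$. For $\sigma>1$ the velocities $v_e^*$ are integrable, so Condition A fails. For $\sigma\le1$, every convergent unit vector $w(t)$ has $\int_0^\infty\|w\wedge v_e^*\|=\infty$, so Condition A holds by Lemma 1. In particular, for $1/2<\sigma\le1$, all collision-free solutions with integrable $\nu$ achieve the formation although $\int_0^\infty\|\dot A\|^2<\infty$.

## 6 Conclusion

Estimation-based feedback can cancel the excitation of an entrapping maneuver. On every planar network satisfying the stress assumption and having no parallel edges, this happens from an open set of initial states for some maneuver that passes both existing tests. For bounded maneuvers taken up to integrable changes of velocity, divergence of the area index (7) is the exact condition for convergence of all collision-free solutions. Its uniform version gives a margin against velocity errors that is independent of the initial state. Noise in the bearings and collision avoidance from arbitrary initial states are not treated here.
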